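# Learning Dependence Without a Global Clock: Minimax Rates for Gaussian Streams with Random Clock Slips

Claude

*Autonomous unpublished manuscript*

## Abstract

How well can a network learn the dependence among its streams when nobody knows which observations were simultaneous? We study $K$ nodes that start together and each record $T$ values of one coordinate of a stationary Gaussian series. Every node misses every observation independently with a known probability $\delta\le 1/2$, and does not notice. Assume a bounded spectral density, memory parameter $\mu\le1$, and at most $d$ nonzero long-run cross-covariances per node on average. We prove that the minimax squared error per node for these covariances is, up to universal constants,
$$\min\{1,\ \varepsilon^2+(\mu\varepsilon^2)^{2/3}+\varepsilon\sqrt\delta\,\},\qquad \varepsilon^2=d\log(eK/d)/T .$$
At fixed $\delta>0$, a dense network can therefore be learned from $T\gg K$ samples, whereas every pairwise method needs $T\gg K^2$. The optimal estimator makes the streams synchronize one another, by exhaustive search. For serially independent streams on a known graph with a well-conditioned coupling Laplacian of known scale, a decentralized linear-time algorithm attains the rate up to logarithms. For serially independent streams whose correlation matrix is within $1/2$ of the identity, we also determine, up to universal constants, how much information survives in each individual network.

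## 1 INTRODUCTION

Estimators of cross-dependence multiply observations from different nodes, so they need to know which observations belong together. Xie et al. [1] estimate a vector autoregressive (VAR) model in a network where every node keeps its own local time. Their nodes wait until the lagged vector is complete. The computation is thus asynchronous, but the data are correctly aligned. We ask what can be learned when the alignment is missing too.

Any two clocks then drift apart like a random walk. A weakly correlated pair contains too little signal to undo the drift. A node, however, has many neighbors and only one clock, so many weak correlations can be pooled to track it. We call this *self-synchronization* and determine its value.

**Challenges:** First, tracking the clocks requires the correlations, and estimating the correlations requires the clocks. Second, a search over $K$ alignments can manufacture a large low-rank correlation from pure noise. Third, imperfect alignment shrinks correlations by unknown factors, and a sharp rate leaves almost no room for this bias.

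**Prior Work:** Covariance estimation from nonsynchronous data with *known* time stamps is treated in [2]. Long-run covariances are classically estimated by lag windows [3], and we use the flat-top window of [4].

The closest work on unknown alignment concerns a single hidden path. Arias-Castro et al. [5] found the threshold $T^{-1/4}$ for detecting a random walk planted in independent noise; see also [6]. Our Lemma C.1 adapts their second-moment argument. For the deletion channel, [7] aligns strings by block sums, and [8, 9] bound information rates. In particular, [9] combines quantized alignments with the Donsker–Varadhan formula, as does our lower bound in Theorem 5.4. We also borrow code-length penalties from [10], cores from [11], and consensus updates for clocks from [12]. We know of no earlier minimax rate for a high-dimensional dependence matrix under unobserved clock drift.

**Paper Contributions:** All results are for the Gaussian model with independent slips in Section 2.2.

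1. We find the minimax rate for all $K,d,T$, all $\mu\le1$ and all $\delta\le1/2$, with no logarithmic gap. It tells us when a global clock can be given up at only a constant cost.
2. We show that pairwise estimation loses a polynomial factor in dense networks. We also show that, for long records and small sampling rates, thresholding each node's own leverage score is worse than keeping consecutive samples.
3. For serially independent streams with correlation matrix near the identity, we express the surviving information through weighted core numbers.
4. For serially independent streams on well-conditioned networks, we give a decentralized algorithm that attains the rate up to logarithms.

## 2 BACKGROUND

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\circ$ for the entrywise product. Unless stated otherwise, $c$ and $C$ are positive universal constants that may change from line to line. The relation $\asymp$ is equality up to such constants. We put $\psi(x)=(1-|x|)_+$.

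### 2.2 Streams with Clock Slips

Let $\mathbf y_t\in\mathbb R^K$, $K\ge2$, be centered, stationary and Gaussian, with summable autocovariances $\Gamma(h)=\mathbb E\,\mathbf y_t\mathbf y_{t-h}'$. Let $f(\omega)=\sum_h\Gamma(h)e^{-ih\omega}$.

Fix a known $\delta\in[0,1/2]$ and put $p=1-\delta$. Let $\zeta_j(t)$, $t\in\mathbb Z$, be i.i.d. Bernoulli($p$) variables independent of $\mathbf y$. Node $j$ captures time $t\ge1$ when $\zeta_j(t)=1$. Its clock is $N_j(t)=\sum_{u=1}^t\zeta_j(u)$, and $\tau_j(m)$ is the time of its $m$th capture. The data are only the *records*
$$Z_j(m)=y_{j,\tau_j(m)},\qquad 1\le j\le K,\quad 1\le m\le T .$$

VAR coefficients cannot in general be estimated consistently from these data. Let $y_{1,t}$ and $e_t$ be independent standard white noises, and let $y_{2,t}=\rho y_{1,t-1}+\sqrt{1-\rho^2}\,e_t$. Given that node 2 misses times 1 and 2, the records have exactly the law they have when the roles of the nodes are exchanged. The error probabilities of any test between the two directions therefore sum to at least $\delta^2$, for every $T$.

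Our target is invariant under such shifts. The *long-run cross-covariance matrix* $\Omega$ is $f(0)$ with its diagonal set to zero. For an integer $1\le d\le K$ and $\mu\in[0,1]$, let $\mathcal P(d,\mu)$ consist of the streams for which $\Omega$ has at most $Kd$ nonzero entries and
$$\sup_\omega\|f(\omega)\|\le2,\qquad \sum_{i\ne j}\Big(\sum_h|h||\Gamma_{ij}(h)|\Big)^2\le K\mu^2 .$$
The first condition implies $\|\Omega\|\le2$. The second holds if $\sum_h|h|\,\|\Gamma(h)\|\le\mu$. Every stable Gaussian VAR thus belongs to $\mathcal P(K,1)$ after rescaling. Define
$$\mathcal R_\delta=\inf_{\hat\Omega}\sup_{\mathcal P(d,\mu)}\frac1K\,\mathbb E\|\hat\Omega-\Omega\|_F^2,\qquad \varepsilon^2=\frac{d\log(eK/d)}T .$$

### 2.3 Published Tools

Besides standard probabilistic inequalities and the lemmas of Fano and Le Cam [13], we use three facts.

**(F1)** [14] If $Z$ is centered Gaussian with covariance of norm at most 2, then
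$$\Pr\{|Z'BZ-\mathbb EZ'BZ|>C(\|B\|_F\sqrt x+\|B\|x)\}\le2e^{-x}.$$

**(F2)** (Schur; see [15]) If $A$ is positive semidefinite, then $\|A\circ B\|\le\|B\|\max_jA_{jj}$.

**(F3)** [16] Every bipartite graph of maximum degree at most $d$ has an edge signing whose signed adjacency matrix has norm at most $2\sqrt d$.

## 3 SELF-SYNCHRONIZED ESTIMATION FOR TIME SERIES DATA

We describe each clock only to a resolution $s$. This takes about $\delta T/s^2$ nats per node and leaves about $T/s$ effective samples. Fitting the clocks then costs $\delta/s$ in risk, and fitting $\Omega$ costs $s\varepsilon^2$. The term $\varepsilon\sqrt\delta$ is the balance of the two.

### 3.1 A Codebook of Clocks

Fix an integer $s\ge8$ and put $U=\lfloor T/p\rfloor$. For a capture pattern on $[1,U]$, let $x(t)=N(t)-pt$. Starting from $[0,U]$, recursively bisect every closed integer interval on which $\max x-\min x>s$.

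The *codeword* of the pattern consists of the resulting tree and the increments of $\lfloor x/s\rfloor$ across its leaves. Each increment lies in $\{-1,0,1\}$. A codeword with $n$ leaves is given length $4n$.

For each codeword, fix one pattern that produces it, and continue that pattern by captures after time $U$. Its *candidate clock* maps $m$ to the time of its $m$th capture, and $0$ to $0$.

An *alignment* $V=(V_1,\dots,V_K)$ assigns a candidate to each node, and $|V|$ is the total length. There are at most $12^n$ codewords with $n$ leaves, so
$$\sum_Ve^{-|V|}\le1. \tag{1}$$
Let $V^*$ be the alignment given by the codewords of the true patterns.

### 3.2 The Estimator

Let $k(u)=2\psi(u/(44s))-\psi(u/(22s))$. This window takes values in $[0,1]$ and equals 1 for $|u|\le22s$. Put $S_{jj}(V)=0$ and
$$S_{ij}(V)=\frac1{pT}\sum_{m,m'\le T}k\big(V_i(m)-V_j(m')\big)Z_i(m)Z_j(m'),\qquad i\neq j .$$
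Up to errors that we bound later, $S(V^*)$ equals $\Omega$, and every other $S(V)$ is an entrywise shrinkage of $\Omega$. We search for a matrix with both properties.

All the following sets consist of symmetric matrices with zero diagonal:

- $\mathcal T$ contains those with at most $Kd$ nonzero entries and norm at most 2.
- $\mathcal C(\Theta)$ contains those $B$ with $\|B\|\le6$ and every $B_{ij}$ between $0$ and $\Theta_{ij}$.
- $\mathcal D$ contains those with at most $2Kd$ nonzero entries and norm at most 8.

We measure discrepancies by
$$\Psi(G)=\max_{D\in\mathcal D}\{2\langle D,G\rangle-\|D\|_F^2\}.$$
This function is even and convex. It satisfies $0\le\Psi(G)\le\|G\|_F^2$, with equality on the right for $G\in\mathcal D$. The norm constraint in $\mathcal D$ discounts spurious low-rank correlation.

With $\operatorname{pen}(V)=C_1s|V|/T$ for a large universal $C_1$, define
$$F_1(\Theta)=\min_V\big\{\Psi(2(S(V)-\Theta))+\operatorname{pen}(V)\big\},$$
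$$F_2(\Theta)=\max_V\Big[\min_{B\in\mathcal C(\Theta)}\Psi(2(S(V)-B))-\operatorname{pen}(V)\Big]_+ .$$
The estimator $\hat\Omega$ is a measurable minimizer of the lower semicontinuous function $F_1+F_2$ on $\mathcal T$, with
$$s=8\big\lceil\max\{1,\ \sqrt\delta/\varepsilon,\ (\mu/\varepsilon)^{2/3}\}\big\rceil. \tag{2}$$
If $\varepsilon>1$, we take $\hat\Omega=0$.

## 4 DECENTRALIZED SELF-SYNCHRONIZATION

The search above takes exponential time. On well-connected networks, local updates can replace it.

**Assumption D.** The $\mathbf y_t$ are i.i.d. with covariance of norm at most 2. The matrix $\Omega$ is supported on a known communication graph of maximum degree $d$. Apart from one zero eigenvalue, the Laplacian $\mathcal L$ of the weights $\Omega_{ij}^2$ has its spectrum in $[\lambda,\kappa\lambda]$, where $\lambda>0$ and $\kappa\ge1$ are known.

The algorithm alternates two steps. Rough correlation estimates drive a consensus update that halves the misalignment. The narrower window then gives better estimates.

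Let $\Lambda=\kappa\log(8KT)$ and $J=\lceil\Lambda\rceil$. Choose a large universal constant $a$, and then a much larger one $a'$. Set
$$s_*=\Lambda^{a'}\big(1+\sqrt{\delta T/d}\big),\qquad s_k=2^{-k}\max\{\Lambda^a\sqrt{\delta T},\,s_*\},$$
$$b_0=T,\qquad b_{k+1}=\lfloor(1-1/\Lambda)b_k/4\rfloor,\qquad n_k=\lfloor b_k/(20\Lambda^2)\rfloor .$$
Let $k_*$ be the last $k$ with $s_k\ge s_*$.

A *cell* of level $k$ consists of a pointer $\pi_j$ into each record and a range of $b_k$ offsets centered at zero. In this range we place $2J$ *probes* of length $n_k$ and four *children* of length $b_{k+1}$. They are separated from each other and from the ends by gaps of at least $n_k$. On a probe $I$, node $j$ computes for each neighbor $i$
$$\binom{X_{ji}}{Y_{ji}}=\frac1{pn_k}\sum_{u\in I}\sum_{|h|\le3s_k}\binom1h Z_j(\pi_j+u)\,Z_i(\pi_i+u+h).$$

**Algorithm 1** Decentralized Self-Synchronization

```
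if λ < Λ^{a'} sqrt(dδ/T) or T < Λ^{4a'} d then return 0
Start with one cell of level 0, with all pointers at floor(T/2)
for k = 0, ..., k_* do
    for l = 1, ..., J, at every node j in parallel do
        G_ji ← average of X_ji on probe 2l-1 over all 4^k cells
        if k = k_* then return G
        In every cell, compute Y_ji on probe 2l and set
            π_j ← π_j - round( Σ_i G_ji Y_ji / (κλ) )
    end for
    Replace each cell by its children, with pointers
        π_j + (offset of the child's center)
end for
```

The nodes store their records and exchange data only with neighbors. With running sums, each node performs $O(dT)$ arithmetic operations.

## 5 THEORETICAL JUSTIFICATION OF SELF-SYNCHRONIZATION

We begin with the main result. All proofs are in the Supplementary Material.

**Theorem 5.1.** *For all $K\ge2$, $1\le d\le K$, $T\ge1$, $\mu\in[0,1]$ and $\delta\in[0,1/2]$,*
$$\mathcal R_\delta\asymp\min\{1,\ \varepsilon^2+(\mu\varepsilon^2)^{2/3}+\varepsilon\sqrt\delta\,\}.$$
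*The estimator of Section 3 attains this rate. The lower bound without the middle term already holds for serially independent streams.*

Comparison with $\delta=0$ gives the price of having no clock.

**Corollary 5.2.** *Along any sequence of problems with $\varepsilon\le1$, we have $\mathcal R_\delta=O(\mathcal R_0)$ if and only if $\delta=O(\varepsilon^2+(\mu^2\varepsilon)^{2/3})$. For $\mu=0$ and $d=K$, the condition is $\delta T=O(K)$.*

In the last case, the clock is dispensable precisely when the number of slips per node is at most of the order of the number of nodes. Two natural shortcuts do not achieve the optimal rate.

**Theorem 5.3.** *(a) If each $\hat\Omega_{ij}$ uses only records $i$ and $j$, then the worst-case risk over $\mathcal P(d,\mu)$ is at least $c\min\{1,d\sqrt{\delta/T}\}$.*

*(b) Restrict to streams with unit variances. Fix $K,d,\mu$, $\delta>0$ and $q=\Pr(\chi_1^2>r^2)$, and let $T$ be sufficiently large. If node $j$ retains only the pairs $(m,Z_j(m))$ with $Z_j(m)^2>r^2$, the minimax risk is at least $c\,\varepsilon\sqrt\delta/(q\log(e/q))$. If it retains its first $\lfloor qT\rfloor$ values, the minimax risk is at most $C\varepsilon\sqrt{\delta/q}$.*

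**Remark 1.** With aligned data, leverage thresholding beats consecutive sampling for VAR estimation [1]. Part (b) shows that, for the node-local rule and the target $\Omega$, slips give the opposite ranking when $q$ is small.

The next theorem describes individual networks. Let $w_{ij}=\Omega_{ij}^2$. The *core number* of node $j$ is
$$\gamma_j=\max_{\mathcal S\ni j}\ \min_{i\in\mathcal S}\ \sum_{i'\in\mathcal S}w_{ii'} .$$
Put $\varphi(x)=\min\{x,x^2/\delta\}$, with $\varphi(x)=x$ if $\delta=0$. Let $\mathcal I_T$ be the Kullback–Leibler divergence of the joint law of the records from the product of their laws.

**Theorem 5.4.** *If the $\mathbf y_t$ are i.i.d. $N(0,I+\Omega)$ with $\|\Omega\|\le1/2$, then*
$$cT\sum_j\varphi(\gamma_j)-CK\ \le\ \mathcal I_T\ \le\ CT\sum_j\varphi(\gamma_j)+CK .$$

Slips thus multiply the contribution of node $j$ by a factor of order $\min\{1,\gamma_j/\delta\}$.

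**Theorem 5.5.** *Under Assumption D, with probability at least $1-1/(KT)$, the output of Algorithm 1 satisfies*
$$\max_j\sum_i(G_{ji}-\Omega_{ji})^2\le\Lambda^C\big(d/T+\sqrt{d\delta/T}\big).$$

## 6 EXAMPLES

These examples follow from the theorems. We report no numerical experiments.

**Dense networks:** Let $d=K$, $T=K^2$ and $\mu=0$, with $\delta>0$ fixed. The optimal risk has order $K^{-1}$ without slips and $K^{-1/2}$ with them. Pairwise estimators are not uniformly consistent. If all off-diagonal $|\Omega_{ij}|$ are within a constant factor of a known value and the $\mathbf y_t$ are i.i.d., then $\kappa=O(1)$. Algorithm 1 then achieves $K^{-1/2}$ up to logarithms.

**Stars and cliques:** Give every edge weight $w$, with $Kw\le\delta$ and $\|\Omega\|\le1/2$. In a clique, every core number is $(K-1)w$, so a fraction of order $Kw/\delta$ of the information rate survives. In a star, every core number is $w$, and the fraction has order $w/\delta$. A high degree helps a node only when its neighbors can also be synchronized.

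## 7 CONCLUSION

For Gaussian streams with independent clock slips, the absence of a global clock adds order $\varepsilon\sqrt\delta$ to the minimax risk for long-run cross-covariances. In dense networks this is far below the cost paid by pairwise methods. We have not shown that polynomial time suffices over the whole class $\mathcal P(d,\mu)$. That question, a single-pass algorithm, and non-Gaussian streams remain open.

## SUPPLEMENTARY MATERIAL

### A The Codebook

**Lemma A.1.** *The codeword of node $j$ has expected length at most $C(1+\delta T/s^2)$. For each $1\le t\le U$,*
$$\Pr\{|V_j^*(N_j(t))-t|>11s\}\le16\delta/s .$$

*Proof.* The walk $x$ has centered increments bounded by 1, with variance at most $\delta$. To oscillate by more than $s$ on an interval, it must move more than $s/2$ from its starting value. Since $s\ge8$, this requires two successive displacements exceeding $s/8$. By Kolmogorov's inequality and the strong Markov property, the probability on an interval of length $n$ is at most $(64\delta n/s^2)^2$.

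The expected number of bisections is therefore at most
$$\sum_{r\ge0}2^r\min\{1,(C\delta T2^{-r}/s^2)^2\}\le C\delta T/s^2 .$$
This proves the first claim.

Let $\tilde N$ count the captures of the representative pattern. It differs from $N_j$ by at most $s$ at the ends of leaves, hence by at most $3s$ on $[0,U]$. This gives the following bounds.

- If $t+8s\le U$ and $N_j(t+8s)-N_j(t)>3s$, then $V_j^*(N_j(t))\le t+8s$.
- If $t+8s>U$, then always $V_j^*(N_j(t))\le U+3s\le t+11s$.
- If $t<8s$, or if $N_j(t)-N_j(t-8s)>3s$, then $V_j^*(N_j(t))>t-8s$.

A window of length $8s$ contains at most $3s$ captures with probability at most $8\delta/s$, by Chebyshev's inequality. ∎

### B The Upper Bound in Theorem 5.1

The zero estimator has risk at most 4, so assume $\varepsilon\le1$. Since $\varepsilon^2\ge1/T$, we have $s\le16\sqrt T$. Write $\bar S(V)$ for the expectation of $S(V)$ given all capture indicators.

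**Lemma B.1.** *There are matrices $B(V)\in\mathcal C(\Omega)$, depending on the captures, such that $B(V^*)=\Omega$ and*
$$\mathbb E\max_V\|\bar S(V)-B(V)\|_F^2\le CK\big(\mu^2/s^2+\delta/s+1/T\big).$$

*Proof.* For $1\le t\le U$, put $v_j(t)=V_j(N_j(t))$. This function is nondecreasing, with values in $[0,2U]$. Define
$$A_{ij}(V)=\frac1U\sum_{t=1}^Uk(v_i(t)-v_j(t))\in[0,1].$$
Since $\psi$ is positive definite, $A=2A_1-A_2$ for positive semidefinite $A_1,A_2$ with unit diagonal. By (F2), $\|\Omega\circ A\|\le6$. Hence $\Omega\circ A(V)\in\mathcal C(\Omega)$.

Fix $i\ne j$ and write $a_t=k(v_i(t)-v_j(t))$. We have $\bar S_{ij}=(pT)^{-1}\sum_h\Gamma_{ij}(h)Q_h$, where
$$Q_h=\sum_t\zeta_i(t)\zeta_j(t-h)\,k\big(V_i(N_i(t))-V_j(N_j(t-h))\big).$$
The sum is over $1\le t\le\tau_i(T)$ with $1\le t-h\le\tau_j(T)$. Let $R_j=|\tau_j(T)-U|$, so that $\mathbb ER_j^2\le CT$. We modify $Q_h$ in three steps.

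1. Replace both upper limits by $U$. This costs at most $R_i+R_j$.
2. Replace the window by $a_t$. The window is $1/(22s)$-Lipschitz, and each increment of $v_j$ is counted at most $|h|$ times. This costs at most $C|h|T/s$.
3. Extend the sum to all $1\le t\le U$. This costs at most $|h|$.

Consequently,
$$|Q_h-p^2UA_{ij}|\le R_i+R_j+C|h|T/s+M_h,\qquad M_h=\sup_a\Big|\sum_{t=1}^Ua_t\xi_t\Big| . \tag{3}$$
Here $\xi_t=\zeta_i(t)\zeta_j(t-h)-p^2$, and the supremum is over all $[0,1]$-valued sequences with total variation at most $CT/s$. The $\xi_t$ are i.i.d., centered and bounded by 1, with variance at most $2\delta$.

Let $W$ be their partial-sum process and fix $u>0$. Let $\tilde W$ start at zero and be reset to $W$ whenever the two would differ by more than $u$. Summation by parts bounds the contribution of $W-\tilde W$ to $M_h$ by $CuT/s$.

Each jump of $\tilde W$ exceeds $u$ in size. Its contribution is thus at most $Q/u$, where $Q$ is the sum of its squared jumps. Burkholder's inequality, applied along the reset times, gives
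$$\mathbb EQ^2\le C\,\mathbb EW_U^4\le C(\delta T+1)^2 .$$
Taking $u^2=(\delta T+1)s/T$ yields $\mathbb EM_h^2\le C(\delta T+1)T/s$.

The right side of (3) does not depend on $V$, and $pU/T=1+O(1/T)$. By Minkowski's inequality, the $L^2$ norm of $\max_V|\bar S_{ij}-\Omega_{ij}A_{ij}|$ is at most
$$\frac Cs\sum_h|h||\Gamma_{ij}(h)|+C\sqrt{\delta/s+1/T}\,\sum_h|\Gamma_{ij}(h)| .$$
Also $\sum_{i\ne j}(\sum_h|\Gamma_{ij}(h)|)^2\le9K$, because $\|\Gamma(0)\|_F\le2\sqrt K$ and $\mu\le1$. Squaring and summing proves the bound with $B(V)=\Omega\circ A(V)$.

Finally, Lemma A.1 gives $\mathbb E(1-A_{ij}(V^*))\le32\delta/s$. Hence $\mathbb E\|\Omega-\Omega\circ A(V^*)\|_F^2\le CK\delta/s$, and we may redefine $B(V^*)=\Omega$. ∎

**Lemma B.2.** *Let $E(V)=S(V)-\bar S(V)$. If $C_1$ is large enough, then*
$$\mathbb E\max_V\,[\Psi(4E(V))-\operatorname{pen}(V)]_+\le CKs\varepsilon^2 .$$

*Proof.* Condition on the captures. The vector $Z$ of all recorded values is then Gaussian, with covariance of norm at most 2.

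For $D\in\mathcal D$, we have $\langle D,S(V)\rangle=Z'BZ/(pT)$. Each $V_j$ maps $[1,T]$ injectively into $[1,3T]$, so $B$ is a principal submatrix of $D\otimes(k(u-u'))_{u,u'\le3T}$. Thus
$$\|B\|\le Cs,\qquad \|B\|_F\le C\sqrt{sT}\,\|D\|_F .$$

Put $H=KT\varepsilon^2$, and fix $V$, $x\ge0$ and $r>0$. Matrices in $\mathcal D$ have at most $e^{CH}$ possible supports. For each support, the constraints $\|D\|\le8$ and $\|D\|_F\le r$ define a symmetric convex body of dimension at most $2Kd$. This body has a $1/2$-net in its own norm with at most $5^{2Kd}$ points.

By (F1) and a union bound, with probability at least $1-e^{-x}$,
$$\max_{D\in\mathcal D,\ \|D\|_F\le r}\langle D,E(V)\rangle\le C(r\sqrt\eta+\eta),\qquad \eta=s(H+x)/T .$$
For $r^2=C_1\eta$, the right side is at most $r^2/8$. By rescaling, every $D\in\mathcal D$ with $\|D\|_F>r$ then satisfies $\langle D,E(V)\rangle\le\|D\|_F^2/8$. Therefore $\Psi(4E(V))\le C_1\eta$.

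Take $x=|V|+z$ and sum over $V$ using (1). The maximum in the lemma exceeds $C_1s(H+z)/T$ with probability at most $e^{-z}$. Integrate over $z$. ∎

*Proof of the upper bound.* Define
$$\Xi=\max_V\,[\Psi(2(S(V)-B(V)))-\operatorname{pen}(V)]_+,\qquad \Pi=\operatorname{pen}(V^*).$$
Convexity gives $\Psi(2(S-B))\le\frac12\Psi(4E)+8\|\bar S-B\|_F^2$. Lemmas A.1, B.1 and B.2 therefore imply
$$\mathbb E(\Xi+\Pi)\le CK\big(s\varepsilon^2+\mu^2/s^2+\delta/s\big). \tag{4}$$

Since $B(V^*)=\Omega$, we have $F_1(\Omega)\le\Xi+2\Pi$. Since $B(V)\in\mathcal C(\Omega)$, we have $F_2(\Omega)\le\Xi$. Hence
$$F_1(\hat\Omega)+F_2(\hat\Omega)\le2\Xi+2\Pi .$$

Let $\hat V$ attain $F_1(\hat\Omega)$. Let $\hat B\in\mathcal C(\hat\Omega)$ attain the inner minimum in $F_2(\hat\Omega)$ at $V^*$. Both $\hat\Omega-B(\hat V)$ and $\Omega-\hat B$ lie in $\mathcal D$. Evenness and convexity of $\Psi$ give
$$\|\hat\Omega-B(\hat V)\|_F^2\le\tfrac12\Psi(2(S(\hat V)-\hat\Omega))+\tfrac12\Psi(2(S(\hat V)-B(\hat V)))\le\tfrac12(F_1(\hat\Omega)+\Xi),$$
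$$\|\Omega-\hat B\|_F^2\le\tfrac12\Psi(2(S(V^*)-\hat B))+\tfrac12\Psi(2(S(V^*)-\Omega))\le\tfrac12(F_2(\hat\Omega)+\Xi)+\Pi .$$

For real $x,y$, checking equal and opposite signs shows that
$$(x-y)^2\le2\operatorname{dist}(x,[0,y])^2+2\operatorname{dist}(y,[0,x])^2,$$
where $[0,y]$ is the segment joining $0$ and $y$. Applying this to every entry gives $\|\hat\Omega-\Omega\|_F^2\le4(\Xi+\Pi)$. Substituting (2) into (4) finishes the proof. ∎

### C The Lower Bounds

We allow each recorded value to pass through a fixed map $g$. Put $\nu=\operatorname{Var}\mathbb E[z\mid g(z)]$ for $z\sim N(0,1)$. The identity map has $\nu=1$.

**Lemma C.1.** *Let the $\mathbf y_t$ be i.i.d. $N(0,I+\Omega)$ with $\|\Omega\|\le1/2$. Order the nodes arbitrarily, and put $\ell_j=\sum_{i>j}\Omega_{ij}^2$ and $x_j=T\varphi(\nu\ell_j+\ell_j^2)$. The divergence of the mapped records from their law under $\Omega=0$ is at most $C\sum_j(x_j+x_j^{1/3})$.*

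*Proof.* The law of a single record does not depend on $\Omega$. The divergence therefore equals the sum of mutual informations $\sum_jI(g(Z_j);g(Z_{>j}))$.

Write the regression of $y_{j,t}$ on $\mathbf y_{>j,t}$ as $ru_t$, with $u_t$ standard normal. Then $r^2\le2\ell_j\le1/2$. By data processing and sufficiency, the $j$th term is at most $I(g(Z_j);(u_t)_{t\ge1})$.

Relative to independence, this pair has likelihood ratio
$$L=\mathbb E_\tau\prod_{m\le T}l\big(g(Z_j(m)),u_{\tau(m)}\big),\qquad l(x,u)=\sum_{n\ge0}r^n\,\mathbb E[h_n(z)\mid g(z)=x]\,h_n(u),$$
where the $h_n$ are the orthonormal Hermite polynomials. The mutual information is at most $\log\mathbb E_0L^2$, with $\mathbb E_0$ taken under independence.

The kernel $M(u,u')=\mathbb E\,l(g(z),u)\,l(g(z),u')$ has Gaussian mean one in each variable. For two independent clocks $\tau,\tau'$,
$$\mathbb E_0L^2=\mathbb E\prod_{m\le T}M(u_{\tau(m)},u_{\tau'(m)}).$$
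The partial map $\tau(m)\mapsto\tau'(m)$ is increasing, so its components are paths and fixed points. Each path integrates to one. Each fixed point contributes $\mathbb EM(u,u)=1+\alpha$, where
$$0\le\alpha\le\nu r^2+r^4/(1-r^2)\le8(\nu\ell_j+\ell_j^2).$$

Expand the product over subsets of fixed points and use the renewal property. For $\theta>0$ with $\alpha R(\theta)<1$, this gives
$$\mathbb E_0L^2\le\frac{e^{\theta T}}{1-\alpha R(\theta)},\qquad R(\theta)=\sum_{m\ge1}e^{-\theta m}\Pr\{\tau(m)=\tau'(m)\}.$$

The characteristic function of one gap has squared modulus
$$\frac{p^2}{p^2+2\delta(1-\cos\omega)}\le e^{-c\delta\omega^2},\qquad|\omega|\le\pi .$$
Thus $\Pr\{\tau(m)=\tau'(m)\}\le\min\{1,C/\sqrt{\delta m}\}$, and so $R(\theta)\le\min\{1/\theta,C/\sqrt{\delta\theta}\}$. For $\theta\ge\varphi(\alpha)$, it follows that $\alpha R(\theta)\le C_0\sqrt{\varphi(\alpha)/\theta}$ with a universal $C_0\ge1$.

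The case $\alpha=0$ is trivial. Otherwise put $x=T\varphi(\alpha)\le64x_j$, and choose $\theta T=4C_0^2\max\{x,x^{1/3}\}$. Then $\alpha R(\theta)\le\frac12\min\{1,x^{1/3}\}$. Hence $\log\mathbb E_0L^2\le C(x+x^{1/3})$. ∎

**Lemma C.2.** *For $K\ge128$ and $0<\ell\le1/16$, there are at least $\exp(cKT\varepsilon^2)$ matrices in $\mathcal T$, and at least four, with norm at most $1/2$, squared row norms at most $\ell$, and pairwise squared Frobenius distances at least $cK\ell$.*

*Proof.* Let $n=\lfloor K/2\rfloor$, $d'=\min\{d,\lfloor n/64\rfloor\}$ and $N=d'\lceil n/2\rceil$. Take the union of $d'$ independent uniform perfect matchings between two sets of $n$ nodes. Compare it with a fixed graph of maximum degree at most $d'$.

Reveal the first $\lceil n/2\rceil$ edges of each matching, one at a time. Each has conditional probability at most $4d'/n$ of repeating a revealed edge or lying in the fixed graph. The probability that at least half do so is at most
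$$2^N(4d'/n)^{N/2}\le(d'/n)^{N/6}.$$
Greedy selection gives at least $(n/d')^{N/6}$ graphs that pairwise differ in at least $N/2$ edges. Here $N\log(n/d')\ge cKd\log(eK/d)$. Sign each graph by (F3) and multiply by $\sqrt{\ell/d'}$. ∎

*Proof of the lower bound in Theorem 5.1.* For $K<128$, we have $T\varepsilon^2\asymp1$. In that case we replace the packing by two matrices: zero, and a single edge with entry $\sqrt\ell$.

By Fano's lemma, or Le Cam's in the two-point case, the risk is at least $c\ell$ once the following holds. Every matrix in the packing is realized by a stream in $\mathcal P(d,\mu)$ whose records have divergence at most $c_0KT\varepsilon^2$ from standard white noise. Here $c_0$ is a small universal constant. Below, $\eta>0$ is a sufficiently small universal constant.

*Slips.* Take $\mathbf y_t$ i.i.d. $N(0,I+\Omega)$ and $\ell=\eta\min\{1,\varepsilon^2+\varepsilon\sqrt\delta\}$. Then $\varphi(\ell+\ell^2)\le C\eta\varepsilon^2$. Since $T\varepsilon^2\ge1$, Lemma C.1 bounds the divergence by $C\eta^{1/3}KT\varepsilon^2$.

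*Memory.* The middle term matters only when $\varepsilon<\mu$. Put $b=\lfloor(\mu/\varepsilon)^{2/3}\rfloor$, $\ell=\eta b\varepsilon^2$, and
$$\Gamma(h)=1_{\{h=0\}}I+b^{-1}\psi(h/b)\,\Omega .$$
The spectral density is $I+F(\omega)\Omega$, with $0\le F\le1=F(0)$. The memory condition holds because $\ell b^2\le\mu^2$.

Given the captures, the records have covariance $I+M$, where $\|M\|\le1/2$ and $\|M\|_F^2\le TK\ell/b$. Their conditional divergence is at most $\|M\|_F^2/2\le\eta KT\varepsilon^2$. Averaging over the captures cannot increase it. Since $\ell\asymp(\mu\varepsilon^2)^{2/3}$, the proof is complete. ∎

*Proof of Theorem 5.3.* (a) Assume $\delta>0$. Take a regular bipartite graph of degree $\min\{d,\lfloor K/2\rfloor\}$ on $2\lfloor K/2\rfloor$ nodes. Sign it by (F3) and multiply by $\rho$, where $\rho^2=\eta\min\{1/d,\sqrt{\delta/T}\}$. Compare the resulting i.i.d. model with $\Omega=0$.

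For each edge, Lemma C.1 with two nodes bounds the divergence of its pair of records by $1/2$. By Le Cam's lemma, the mean squared errors of that entry under the two models sum to at least $c\rho^2$. Sum over the edges.

(b) Let $g(z)=z1_{\{z^2>r^2\}}$, so that $\nu=\mathbb Ez^21_{\{z^2>r^2\}}\le Cq\log(e/q)$. Repeat the slip argument with $\ell=\eta\varepsilon\sqrt\delta/\nu$. For large $T$ we have $\ell\le\min\{\nu,1/16\}$, and hence $x_j\le4\eta^2T\varepsilon^2$. The risk is therefore at least $c\ell$.

For consecutive sampling, apply Theorem 5.1 with $\lfloor qT\rfloor$ in place of $T$. The slip term dominates for large $T$. ∎

### D Proof of Theorem 5.4

*Upper bound.* Order the nodes by repeatedly removing one of least weighted degree. Then $\ell_j\le\gamma_j$. Apply Lemma C.1 with $\nu=1$, using $x^{1/3}\le1+x$.

*Lower bound.* Discard isolated nodes. For a large constant $A\ge128$, give node $j$ its own codebook, with resolution
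$$s_j=\lceil A\max\{1,\delta/\gamma_j\}\rceil .$$
Inequality (1) still holds. Put $s_{ij}=\max\{s_i,s_j\}$ and $W=\sum_{i\ne j}w_{ij}/s_{ij}$. Define
$$(B_V)_{(i,m),(j,m')}=\frac{\Omega_{ij}}{s_{ij}}\exp\Big(-\frac{(V_i(m)-V_j(m'))^2}{2s_{ij}^2}\Big).$$
This matrix has trace zero, and $\|B_V\|_F^2\le CTW$.

It is a principal submatrix of a block Toeplitz operator. By Poisson summation, the symbol of that operator has entries
$$\sqrt{2\pi}\,\Omega_{ij}\sum_{n\in\mathbb Z}\min\big\{e^{-s_i^2(\omega+2\pi n)^2/2},\,e^{-s_j^2(\omega+2\pi n)^2/2}\big\}.$$
A matrix of the form $(\min\{a_i,a_j\})$ with $a_i\ge0$ is positive semidefinite. So (F2) gives $\|B_V\|\le C$.

Under independence, $Z$ is standard Gaussian. For a small constant $\eta$, diagonalization gives $\mathbb E_0\exp(\eta Z'B_VZ)\le\exp(C\eta^2TW)$. By (1), the variable
$$G=\max_V\{\eta Z'B_VZ-|V|\}$$
satisfies $\log\mathbb E_0e^G\le C\eta^2TW$.

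Under the true law, every term in the conditional mean of $Z'B_{V^*}Z$ given the captures is nonnegative. For $t\le T$, nodes $i$ and $j$ both capture $t$ with probability at least $1/4$. By Lemma A.1, with probability at least $1/8$ they do so and their candidate times differ by at most $22s_{ij}$. Hence $\mathbb EZ'B_{V^*}Z\ge cTW$.

The Donsker–Varadhan inequality and Lemma A.1 now give, for small fixed $\eta$,
$$\mathcal I_T\ge\mathbb EG-\log\mathbb E_0e^G\ge cTW-C\sum_j(1+\delta T/s_j^2).$$
These constants do not depend on $A$.

Every node $i$ in a set attaining $\gamma_j$ has $\gamma_i\ge\gamma_j$, and so $s_i\le s_j$. Therefore
$$\sum_iw_{ij}/s_{ij}\ge\gamma_j/s_j\ge\varphi(\gamma_j)/(2A),\qquad \delta/s_j^2\le\varphi(\gamma_j)/A^2 .$$
Taking $A$ large proves the claim. ∎

### E Proof of Theorem 5.5

Each row of $\Omega$ has squared norm at most $\min\{4,\kappa\lambda\}$. This settles both cases in which the algorithm returns zero, so assume that neither occurs. Since $4^{k_*}\le d$, we have $k_*\le\Lambda$. It follows that $b_k\asymp4^{-k}T$ and $n_k\asymp4^{-k}T/\Lambda^2$.

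**The clocks.** By the inequalities of Bernstein and Hoeffding, with probability at least $1-1/(2KT)$,
$$|p\tau_j(m+u)-p\tau_j(m)-u|\le C(\sqrt{\delta u\Lambda}+\Lambda),\qquad\Big|\sum_{l=m+1}^{m+u}\zeta_i(\tau_j(l))-pu\Big|\le C\sqrt{u\Lambda} \tag{5}$$
for all $i\ne j$ and $0\le m\le m+u\le T$. Condition on captures satisfying (5).

At level $k$, write $s=s_k$, $n=n_k$, and
$$\beta=C(\sqrt{\delta b_k\Lambda}+\Lambda),\qquad\alpha=\sqrt{\Lambda/n},\qquad v=s/(4^kn).$$
The parameter choices give
$$\beta/s\le C\Lambda^{1-a},\qquad s/n\le C\Lambda^{2+2a-a'},\qquad\alpha\le\Lambda^{(1-a')/2}. \tag{6}$$

**The invariant.** For a cell, put $e_j=p\tau_j(\pi_j)$ and $\operatorname{osc}e=\max_je_j-\min_je_j$. We show that $\operatorname{osc}e\le s$ at the start of each level, and that each update has the form
$$e\leftarrow Pe+\text{error},\qquad P=I-\mathcal L/(\kappa\lambda),\qquad\|\text{error}\|_\infty\le s/(16J). \tag{7}$$
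At the root, the oscillation bound follows from (5).

The matrix $P$ is symmetric and stochastic, with its nontrivial eigenvalues in $[0,1-1/\kappa]$. Thus it does not increase oscillation, and
$$\operatorname{osc}(P^Je)\le2\sqrt K\exp(-J/\kappa)\operatorname{osc}e\le\tfrac14\operatorname{osc}e .$$
Under (7), the oscillation stays at most $9s/8$ during the level and is at most $3s/8$ at its end. Passing to a child adds at most $2\beta$, which leaves it below $s/2$. It remains to prove (7), assuming that it has held so far.

**Each probe uses fresh data.** A pointer moves by $O(s)$ per update. Its total correction at this and all deeper levels is therefore $O(Js)$. On the scale $p\times(\text{true time})$, the samples read in a probe or child are within $O(Js)$ of their nominal positions. The gaps have length $n$, which is much larger than $Js$ by (6).

Hence all indices lie in $[1,T]$, and distinct probes read disjoint sets of true times. The times read by the next probes are determined by the captures and the earlier probes. Conditionally on these, the corresponding $\mathbf y_t$ are still i.i.d. with their original law.

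**Conditional means.** Suppose that node $i$ captures time $\tau_j(\pi_j+u)$, at index $\pi_i+u+h$. By (5), $|h|\le3s$ and $h=e_j-e_i+O(\beta)$. Also by (5), this happens for $pn(1+O(\alpha))$ offsets $u$ in the probe. The conditional means are therefore
$$\bar G_{ji}=\Omega_{ij}(1+O(\alpha)),\qquad\bar Y_{ji}=\Omega_{ij}\big(e_j-e_i+O(\beta+\alpha s)\big).$$
Since $\sum_iw_{ij}\le\kappa\lambda$,
$$\sum_i\bar G_{ji}\bar Y_{ji}=(\mathcal Le)_j+O\big(\kappa\lambda(\beta+\alpha s)\big). \tag{8}$$

**Fluctuations.** For a vector $z$ determined before the relevant probes, (F1) gives
$$\Big|\sum_iz_i(G_{ji}-\bar G_{ji})\Big|\le C\Lambda\|z\|\sqrt v,\qquad\Big|\sum_iz_i(Y_{ji}-\bar Y_{ji})\Big|\le C\Lambda\|z\|\,s\sqrt{s/n}, \tag{9}$$
each with failure probability at most $(KT)^{-10}$.

Apply the first bound to the coordinate vectors and to $z=\bar Y_{j\cdot}$. The latter is determined by the pointers and captures, and has norm at most $Cs\sqrt{\kappa\lambda}$. Apply the second bound to $z=G_{j\cdot}$, whose norm is at most $C\sqrt{\kappa\lambda}+C\Lambda\sqrt{dv}$. We obtain
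$$\frac{\big|\sum_i(G_{ji}Y_{ji}-\bar G_{ji}\bar Y_{ji})\big|}{\kappa\lambda s}\le C\Lambda^2\Big(\sqrt{\frac v\lambda}+\sqrt{\frac s{n\lambda}}+\frac{\sqrt{dvs/n}}\lambda\Big). \tag{10}$$

Updates occur only when $k<k_*$, in which case $s_0=\Lambda^a\sqrt{\delta T}$. Therefore
$$v\le C\Lambda^{2+a}\sqrt{\delta/T},\qquad s/n\le C\Lambda^{2+2a}\sqrt{d\delta/T},\qquad vs/n\le C\Lambda^{4+2a}\delta/T .$$
Since $\lambda\ge\Lambda^{a'}\sqrt{d\delta/T}$, the right side of (10) is at most $C\Lambda^{4+a-a'/2}$.

Rounding, and converting a pointer move into a change of $e_j$, add $O(\beta)$. Together, (6), (8) and (10) prove (7) once $a$ and then $a'$ are large. We use (9) at most $CK^3\Lambda$ times, and $\Lambda\le T$, so the total failure probability is at most $1/(2KT)$.

**The output.** At level $k_*$, we have $s\le2s_*$ and $n\ge cT/(d\Lambda^2)$. The formula for $\bar G$ and (9) give
$$\sum_i(G_{ji}-\Omega_{ji})^2\le C\alpha^2+C\Lambda^2dv\le\Lambda^C\big(d/T+\sqrt{d\delta/T}\big)$$
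for every $j$. ∎
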